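# Sloppy Gaussian Inputs Make Overfitting Benign for Minimum-Norm Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-layer ReLU networks of unlimited width, with both layers optimized, on Gaussian inputs whose correlation matrix has eigenvalues $\lambda_i\asymp e^{-ci}$, $i\ge1$. Labels are an arbitrary bounded function of the input plus independent Gaussian noise of variance $\sigma^2$. We prove that every interpolating network of smallest Euclidean weight norm converges in probability to the target as the number of samples $n$ grows. Its clipped predictions therefore attain the Bayes risk. The same holds for global minimizers of the squared loss with any vanishing amount of weight decay. Neither the distribution nor the activation depends on $n$. We also compute the smallest norm, including its leading constant. For $\sigma>0$, almost all of this norm belongs to neurons that point into the low-variance directions of the inputs. The results are asymptotic and concern global minimizers.

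## 1 Introduction

Yang, Mao and Chaudhari (2022) observed that the input correlation matrices of image datasets are *sloppy*: their eigenvalues are spread evenly over many orders of magnitude. They then generated Gaussian inputs with eigenvalues proportional to $e^{-ci}$, labeled them with a teacher, and trained two-layer students to zero training error. The students generalized when the spectrum was sloppy and did not when it was flat. This led to the hypothesis that the data itself controls the capacity of a network.

Their generalization bounds take the Hessian of the trained network as given. They do not show that a condition on the inputs forces an interpolating network to generalize. The most demanding version of that question has noisy labels: can sloppiness make a network Bayes-optimal while it memorizes all of the noise?

Existing theory gives little reason to expect this. Minimum-norm linear regression is inconsistent for an exponential spectrum (Bartlett et al., 2020). Standard kernel interpolants are inconsistent in fixed finite dimension (Rakhlin and Zhai, 2019; Haas et al., 2023). Proofs of benign overfitting for networks that learn features typically use simple class structure and a dimension that grows with $n$. We show that, for regression on sloppy Gaussian inputs with Gaussian noise, the answer is nevertheless yes.

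### 1.1 Contributions

All results hold under Assumption 1 below, as $n\to\infty$.

1. **Minimum-norm interpolating networks are consistent for every bounded target** (Theorem 1). So is every global minimizer with weight decay tending to zero, however quickly. To our knowledge this is the first such theorem for minimum-norm ReLU networks on a fixed distribution with noisy labels.

2. **We compute the weight norm needed to interpolate** (Theorem 2). It equals $(\sigma+o(1))\sqrt n/\Gamma$, where $\Gamma$ is an explicit function of $n$ and the input spectrum.

3. **The sample controls the capacity** (Theorem 3). Every network that nearly interpolates with nearly this norm generalizes. Fitting the large noise values uses up almost all the freedom that the norm allows. Samples whose noise happens to be small then act as a validation set.

## 2 Background

**Assumption 1 (Sloppy data).** The input is $x=(a_iz_i)_{i\ge1}\in\ell^2$, where the $z_i$ are independent standard Gaussians. For constants $c,C_0>0$, the eigenvalues $\lambda_i=a_i^2$ satisfy
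$$C_0^{-1}e^{-ci}\le\lambda_i\le C_0e^{-ci}.$$
The label is $y=f^*(x)+\sigma\xi$, where $f^*$ is bounded and measurable, $\sigma\ge0$, and $\xi$ is an independent standard Gaussian.

We observe $n$ independent samples. Write $P$ for the law of $x$, and $\langle f,g\rangle_n=n^{-1}\sum_i f(x_i)g(x_i)$ with norm $\|\cdot\|_n$. The same notation applies to vectors in $\mathbb R^n$. The error of a predictor is
$$\operatorname{err}(f)=\mathbb E_x\min\{|f(x)-f^*(x)|,1\}.$$
If $\operatorname{err}(f)\to0$, then $f$ clipped to any fixed bounded interval containing the range of $f^*$ has squared risk tending to the Bayes risk $\sigma^2$.

### 2.1 Networks and Weight Decay

A network is a finite sum $f(x)=\sum_j v_j(w_j\cdot x-b_j)_+$. A *neuron* is $\psi_\theta(x)=(w\cdot x-b)_+$ with $\theta=(w,b)$ and $|\theta|\le1$. By homogeneity (Neyshabur et al., 2015),
$$\|f\|:=\inf\tfrac12\sum_j(v_j^2+|w_j|^2+b_j^2)=\inf\Big\{\sum_j|\mu_j|:\ f=\sum_j\mu_j\psi_{\theta_j}\Big\},$$
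where the infima run over representations of all widths. We call $\sum_j|\mu_j|$ the *mass* of a representation.

For a vector $y$, let $M(y)$ be the least norm of a network taking the values $y$ on the sample. The neurons' value vectors form a compact set. By Carathéodory's theorem, the minimum is attained and is unchanged if we allow integrals of neurons. The function $M$ is almost surely a norm.

Let $\mathcal F_0$ be the set of minimum-norm interpolants of the labels. For $\alpha>0$, let $\mathcal F_\alpha$ be the set of minimizers of $\frac12\|y-f\|_n^2+\alpha\|f\|$. This is the squared loss with ordinary weight decay.

### 2.2 Standard Inequalities

Below, $g$ is a standard Gaussian vector and $G$ is a standard Gaussian variable.

- **Šidák (1967).** The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.
- **Talagrand (1996).** For closed $K$, $\mathbb E\operatorname{dist}(g,K)^2\le2\log(1/\mathbb P(g\in K))$.
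- **Gaussian concentration.** A centered 1-Lipschitz function of $g$ exceeds $t>0$ with probability at most $e^{-t^2/2}$.
- **Hypercontractivity.** For $p\ge2$, the $k$-th orthonormal Hermite polynomial has Gaussian $L^p$ norm at most $(p-1)^{k/2}$.
- **Maurey's lemma** (Pisier, 1981). A convex combination of $p$ Hilbert space vectors of norm at most $r$ is within $r/\sqrt k$ of an average of $k$ of them, with repetitions allowed. There are at most $(e(1+p/k))^k$ such averages.
- **Vapnik and Chervonenkis (1971).** For $N$ samples and a class of sets of VC dimension $D$, the uniform deviation exceeds $t$ with probability at most $8(N+1)^De^{-Nt^2/32}$.

## 3 Theoretical Results

Define
$$m=\Big\lfloor\sqrt{\tfrac{\log n}{2c}}\Big\rfloor,\qquad d=3m,\qquad\beta^2=d\log d,$$
$$\rho^2=\frac{e^3}{2m^{3/2}}\Big(\frac1n\prod_{i=m+1}^{3m}a_i\Big)^{1/m},\qquad\Gamma^2=\frac{\beta^2\rho^2}{3\pi\sqrt{2\pi}}.\tag{1}$$
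Then $\log n\asymp d^2$ and $\log\rho=-2cm+O(\log m)$. Let $s(w)=(\sum_i\lambda_iw_i^2)^{1/2}$ be the standard deviation of $w\cdot x$. A neuron is *critical* if $|\log(s(w)/a_m)|\le d^{2/3}$.

### 3.1 Sloppy Inputs Lead to Benign Overfitting

**Theorem 1 (Interpolation and vanishing weight decay are consistent).** Under Assumption 1, for every nonnegative sequence $\alpha_n\to0$,
$$\sup_{0\le\alpha\le\alpha_n}\ \sup_{f\in\mathcal F_\alpha}\operatorname{err}(f)\longrightarrow0\quad\text{in probability}.$$

### 3.2 The Weight Norm Needed to Interpolate

**Theorem 2 (Sharp cost of noise).** Under Assumption 1, $\Gamma M(y)/\sqrt n\to\sigma$ in probability. Suppose also that $\sigma>0$. Then, with probability tending to one, critical neurons carry a fraction $1-o(1)$ of the mass in every interpolating representation of minimal mass.

For $\lambda_i=\lambda_0e^{-ci}$, substituting in (1) gives
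$$M(y)=(\sigma+o(1))\,\frac{(2\pi)^{3/4}e^{c/4-3/2}}{\sqrt{\lambda_0}}\,\frac{m^{1/4}}{\sqrt{\log m}}\,\sqrt n\;e^{\sqrt{2c\log n}}.$$

**Remark (Noise is stored in the sloppy subspace).** A critical neuron satisfies $\sum_{i\le m/2}w_i^2\le e^{-cm/2+o(m)}$. Thus, for $\sigma>0$, almost all of the mass avoids the $m/2$ stiffest input directions.

### 3.3 Capacity Control

**Theorem 3 (Every network that fits the noise efficiently generalizes).** Let Assumption 1 hold and let $0<\varepsilon_n\to0$. Let $\mathcal G_n$ be the set of networks $f$ such that, for some $t\in[0,\sigma]$,
$$\|f-f^*-t\xi\|_n\le\varepsilon_n,\qquad\|f\|\le(t+\varepsilon_n)\sqrt n/\Gamma.$$
Then $\sup_{f\in\mathcal G_n}\operatorname{err}(f)\to0$ in probability, with $\sup\emptyset=0$.

The case $t=\sigma$ covers approximate interpolants of approximately minimal norm.

**Remark (Finite input dimension).** Theorems 1–3 remain true if the network sees only the first $p_n$ coordinates of $x$, for any $p_n\ge d$. Our uniform bounds pass to this subclass, and our constructions use only the first $d$ coordinates. An input dimension of order $\sqrt{\log n}$ is therefore enough.

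## 4 Effective Dimensionality of the Neurons

We first explain (1) informally. Split a neuron with $s(w)=s$ into frequencies below and above $1/\delta$. The high-frequency part has variance about $\delta^3/(3\pi\sqrt{2\pi}\,s)$. The number $\rho$ is chosen so that, when $\delta^3=\rho^2s$, the low-frequency parts of all neurons span about $n$ dimensions. Below this threshold a network can learn a function. Above it, the network can only memorize.

There are about $ne^{\beta^2/2}$ distinguishable high-frequency parts. The $n$ that are best aligned with the noise therefore have correlations of $\beta$ standard deviations. This is the gain from optimizing the first layer.

Three lemmas make the picture precise. In all of them, Assumption 1 holds, $\varepsilon>0$ is small and fixed, and $n$ is large. Constants may depend on the distribution and on fixed parameters, except that the constant in $O(\varepsilon)$ is absolute. "With high probability" means with probability tending to one.

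The *typical set* is
$$\mathcal T=\Big\{x:\ |z_i|\le(d+i)^{1/4}\ \text{for all }i,\quad\Big|\sum_{i\le k}z_i^2-k\Big|\le d^{2/3}\ \text{for all }k\le2d\Big\}.$$
Gaussian and $\chi^2$ tail bounds give $P(\mathcal T^c)\le e^{-d^{1/4}}$.

**Lemma 4 (Decomposition of a neuron).** There are a linear space $V$ and finite symmetric sets $\mathcal A_1,\mathcal A_2,\mathcal A_3$ containing $0$, all deterministic and consisting of functions that vanish off $\mathcal T$, with the following properties.

(a) $\dim V\le ne^{-\varepsilon d/2}$.

(b) Every neuron satisfies $\sup|1_{\mathcal T}\psi_\theta-v-u_1-u_2-u_3|\le n^{-2}$ for some $v\in V$ and $u_l\in\mathcal A_l$. We can take $u_1=0$ unless the neuron is critical.

(c) Elements of $\mathcal A_l$ are bounded by a constant and have $L^2(P)$ norm at most $r_l/(1+\varepsilon)$. Moreover $|\mathcal A_l|\le ne^{H_l}$, where:

| $l$ | $r_l$ | $H_l$ |
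|---|---|---|
| 1 | $(1+O(\varepsilon))\Gamma/\beta$ | $(\frac12+3\varepsilon)\beta^2$ |
| 2 | $C\rho d^{-\varepsilon/2}$ | $C\beta^2$ |
| 3 | $C\rho d^{-5}$ | $Cd^4$ |

**Lemma 5 (Few neurons align with the noise).** Fix $\kappa\in(0,1)$. Let $J$ be a set of at least $n/2$ sample indices and let $g\in\mathbb R^J$ be standard Gaussian, both independent of the inputs. Identify functions with their value vectors in Euclidean $\mathbb R^J$, and put $U=\beta r_1\sqrt{|J|}$. There is a vector $\tilde g\perp V$, depending only on $g$ and $(x_i)_{i\in J}$, such that with high probability:

(a) $|\tilde g-g|=o(\sqrt n)$.

(b) $|\langle\tilde g,u\rangle|$ is at most $(1+4\varepsilon)U$ on $\mathcal A_1$, and is uniformly $o(U)$ on $\mathcal A_2\cup\mathcal A_3$.

(c) The *pool* $\mathcal P=\{u\in\mathcal A_1:\langle\tilde g,u\rangle>(1-\kappa)U\}$ has at most $ne^{(\kappa+4\varepsilon)\beta^2}$ elements.

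**Lemma 6 (Fitting noise at the matching cost).** Fix a bounded measurable function $\varphi$. Take $N\in\{n,2n\}$ independent inputs and independent standard Gaussians $g_i$. There is an event $E$, determined by the inputs and of probability tending to one, such that
$$\mathbb E\big[1_E\,M\big((\varphi(x_i)g_i)_{i\le N}\big)\big]\le\big((1+O(\varepsilon))\|\varphi\|_{L^2(P)}+o(1)\big)\sqrt N/\Gamma.$$

All proofs are in the appendices.

## 5 Related Work

**Sloppy data.** Yang et al. (2022) bound the trace of the Fisher matrix using that of the input correlation matrix, and derive PAC-Bayes bounds from a sloppy Hessian. Mao et al. (2025) analyze sloppiness through linear models. Assumption 1 is an infinite-dimensional version of the synthetic inputs of Yang et al., with noisy regression in place of teacher classification.

**Benign overfitting in linear models.** Bartlett et al. (2020) treat the Euclidean norm. Koehler et al. (2021) introduced sharp uniform convergence over low-norm interpolants, and Wang et al. (2022) obtained tight bounds for the $\ell_1$ norm. These two papers are closest to ours in method, and $\beta^2$ plays the role of the factor $2\log(p/n)$ for $p$ features. Their Gaussian comparison arguments need jointly Gaussian features, which neurons are not. Barzilai and Shamir (2026), Adamczak et al. (2026), and Kur and Pathak (2026) develop non-Euclidean minimum-norm interpolation further.

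**Kernels and networks.** Rakhlin and Zhai (2019) and Haas et al. (2023) prove inconsistency of kernel interpolation in fixed dimension. The latter restore consistency by changing the kernel or activation with $n$. Mallinar et al. (2022) predict that the cost of kernel overfitting decreases with dimension. Frei et al. (2022) and Kornowski et al. (2023) prove benign overfitting for networks in classification models whose dimension exceeds $n$. In one dimension, minimum-norm ReLU interpolation is not benign (Kornowski et al., 2023; Joshi et al., 2024).

**Techniques.** The network norm is the variation norm studied by Bach (2017). Counting dimensions by phase-space volume follows Landau (1967), and the frequency splitting is in the spirit of Fourier methods for discrepancy (Beck and Chen, 1987). Lemma 5 borrows the use of Šidák's inequality from Gluskin (1989), and the projection of a Gaussian onto a convex body from Rothvoss (2017).

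## 6 Discussion

Under Assumption 1, sloppiness does two jobs. The fast decay makes the neurons effectively low-dimensional, so the signal can be learned. The long tail supplies ever more directions in which noise can be stored.

We prove no rate, and the asymptotics require $\sqrt{\log n/c}$ to be large, so the constants should not be read as predictions at practical sample sizes. We do not treat gradient descent, deeper networks, power-law spectra, or the squared risk without clipping. The proof uses Gaussianity of the noise, including the fact that some noise values are small. It does not cover flipped binary labels.

## Appendix A. Proof of Lemma 4

### A.1 Splitting the ReLU

Let $A:[0,\infty)\to[0,1]$ be smooth, zero on $[0,1-\varepsilon]$ and one on $[1,\infty)$. Put
$$H(t)=-\frac1\pi\int_0^\infty\frac{A(\omega)\cos\omega t}{\omega^2}\,d\omega.$$
Since $|t|/2=\pi^{-1}\int_0^\infty(1-\cos\omega t)\omega^{-2}d\omega$,
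$$t_+-\delta H(t/\delta)=\frac t2-\delta H(0)+\frac1\pi\int_0^{1/\delta}\frac{(1-\cos\omega t)(1-A(\delta\omega))}{\omega^2}\,d\omega.\tag{2}$$
By (2), $H$ is Lipschitz. Two integrations by parts give $|H(t)|\le C/(1+t^2)$. Plancherel's identity gives $\|H\|_2^2\le1/(3\pi(1-\varepsilon)^3)$.

The *high part* of a neuron is $\delta H((w\cdot x-b)/\delta)$, and the *low part* is the remainder.

### A.2 Classes of Neurons

Let $s_0=\rho e^{\sqrt d}$. The *bottom class* consists of the neurons with $s(w)\le s_0$, and has parameters $(s,\delta)=(s_0,\rho/d)$. For $s=s_0(1+\varepsilon)^l$ with $l\ge1$, the neurons with $s/(1+\varepsilon)<s(w)\le s$ form a class with
$$\delta=(1+\varepsilon)(\rho^2s)^{1/3}.$$
There are $O(d)$ nonempty classes, and each has $s/\delta\ge e^{\sqrt d/2}$.

For a given class, choose integers $0\le j<k$ with $e^{-cj/2}\asymp s$ and $e^{-ck/2}\asymp\delta$. Then $k\le4m+O(\log d)$. Define
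$$\Lambda(j,k)=j\log\frac s\delta+\sum_{j<i\le k}\log\frac{a_i}\delta,\qquad S(j,k)=k-\frac j2\log j-\frac{k-j}2\log(k-j).$$
Outside the bottom class, (1) says exactly that
$$\Lambda(m,3m)+S(m,3m)=\log n-d\log(1+\varepsilon).\tag{3}$$

Put $\Delta=j-m$. Since $\delta^3\asymp\rho^2s$, we have $k-3m=\Delta/3+O(\log d)$. Summing $\log a_i=-ci/2+O(1)$ gives
$$\Lambda(j,k)-\Lambda(m,3m)=-\tfrac c4\Delta^2+\tfrac c4(k-3m)^2+O(|\Delta|+\log d).$$
Also $S(j,k)-S(m,3m)=O((|\Delta|+\log d)\log d)$, and $S(m,3m)=-\beta^2/2+O(d)$. The leading quadratic term is $-2c\Delta^2/9$, so
$$\Lambda(j,k)+S(j,k)\le\log n-d\log(1+\varepsilon)+O(\log^2d),\tag{4}$$
$$\Lambda(j,k)\le\log n+\beta^2/2-c\Delta^2/9+O(d).\tag{5}$$
Both bounds also hold in the bottom class, where $\Lambda(j,k)=O(d^{3/2})$ and $0\le\Delta\le3m$, because $\log n\ge2cm^2$.

### A.3 The Low Parts

Fix a class. We approximate the waves $e^{\mathrm i\omega w\cdot x}$, $0\le\omega\le1/\delta$, uniformly on $\mathcal T$.

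**The first $k$ coordinates.** Put
$$\tau_i=\frac{s}{\delta\sqrt j}\quad(i\le j),\qquad\tau_i=\frac{a_i}{\delta\sqrt{k-j}}\quad(j<i\le k).$$
The frequency $\zeta=(\omega a_iw_i)_{i\le k}$ lies in the ellipsoid $\sum_i\zeta_i^2/\tau_i^2\le k$.

Tile frequency space by lattice cubes of side $L=d^{10}$, and $z$-space by lattice cubes of side $1/d$. The function $\exp(k/2-\sum_i\zeta_i^2/(2\tau_i^2))$ is at least one on the ellipsoid. Summing its maxima over the cubes shows that at most
$$e^{k/2}\prod_i(2+\sqrt{2\pi}\,\tau_i/L)$$
cubes meet the ellipsoid. In the same way, at most $e^{k/2+o(d)}(\sqrt{2\pi}\,d)^k$ cubes meet the projection of $\mathcal T$.

In one dimension, the functions $e^{\mathrm i\zeta z}$ with $|\zeta|\le L/2$ and $|z|\le1/(2d)$ lie within $e^{-d^2}$ of a space of dimension $(1+O(1/d))L/(2\pi d)$. To see this, take the indicator of the centered interval of length $1/d+1/(2d^2)$. Convolve it with $d^2$ centered uniform densities of width $1/(2d^4)$. The resulting cutoff equals one for $|z|\le1/(2d)$. Multiply the wave by it and expand in a Fourier series of period $1/d+1/d^2$. A coefficient at frequency distance $t$ from $\zeta$ is at most $(4d^4/t)^{d^2}$. Hence we can discard all frequencies beyond $(1+1/d)L/2$.

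Take tensor products on each pair of cubes, after translating and modulating. The total dimension is at most
$$e^{o(d)}\prod_{i\le k}e(\tau_i+L)\le e^{\Lambda(j,k)+S(j,k)+o(d)}.$$
The last step uses $\prod_i(1+L/\tau_i)=e^{O(\log^2d)}$. This follows from $s/\delta\ge e^{\sqrt d/2}$ and from $\tau_i\ge e^{c(k-i)/2}/(C\sqrt d)$ for $i>j$.

**The remaining coordinates.** On $\mathcal T$ and for $i>k$, we have $|x_i|\le C\delta(d+i)^{1/4}e^{-c(i-k)/2}$. Divide each of the first $O(d^{0.4})$ of these coordinates into $e^{O(d^{0.4})}$ intervals. This yields $e^{O(d^{0.8})}$ cells of diameter at most $\delta e^{-d^{0.4}}$.

Drop the coordinates beyond $d^{1.3}$, and Taylor expand on each cell to degree $\lceil d^{0.8}\rceil$. The error is $O(e^{-d^{1.2}})$, and the dimension is multiplied by $e^{o(d)}$.

**From waves to low parts.** On $\mathcal T$, $|w\cdot x-b|\le Cd^{1/4}$. Frequencies below $e^{-d^{1.1}}$ therefore contribute at most $Cde^{-d^{1.1}}$ to (2). The other frequencies have total weight at most $e^{d^{1.1}}$. Include the affine functions of the first $d^2$ coordinates, take real and imaginary parts, and sum over classes. By (4), all low parts lie within $\rho d^{-5}$, uniformly on $\mathcal T$, of a space $V_0$ with
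$$\dim V_0\le n(1+\varepsilon)^{-d}e^{o(d)}.$$

### A.4 The High Parts

Outside the bottom class, $w\cdot x$ has density at most $(1+\varepsilon)/(\sqrt{2\pi}s)$. The high part therefore has second moment at most
$$\frac{(1+\varepsilon)\delta^3\|H\|_2^2}{\sqrt{2\pi}\,s}\le(1+O(\varepsilon))\frac{\Gamma^2}{\beta^2}.$$
In the bottom class, the high part is bounded by $C\rho/d$.

Give each class the metric $(s(w-w')^2+(b-b')^2)^{1/2}/\delta$. We claim that neurons at distance at most $R\le1$ have high parts at $L^2(P)$ distance at most $C\rho\sqrt R$. In the bottom class this follows because $H$ is Lipschitz. In the other classes, let $T,T'$ be the two arguments of $H$. Then
$$(H(T)-H(T'))^2\le C|T-T'|\,(|H(T)|+|H(T')|).$$
Given $w\cdot x=s(w)t$, the conditional mean of $|T-T'|$ is at most $R(2+|t|)$. Since $(2+|t|)e^{-t^2/2}$ is bounded, $\mathbb E|T-T'||H(T)|\le CR\delta/s$. The other term is symmetric, and multiplying by $\delta^2$ proves the claim.

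The vectors $(a_iw_i)_i$ in a class lie in an ellipsoid with semi-axes $\sqrt2\min(a_i,s)$. For $R\ge d^{-10}$, at most $2d$ of these axes exceed $R\delta/8$. Apply the volume bound to those axes and discard the rest. The bias contributes a factor $e^{O(d)}$. We obtain an $R$-net inside the class, of log-size at most
$$\Lambda(j,k)+2d\log(1/R)+O(d).\tag{6}$$
Take a *coarse* net with $R=d^{-\varepsilon}$ and a *fine* net with $R=d^{-10}$.

### A.5 Assembly

Restrict all functions to $\mathcal T$. A class containing a noncritical neuron has $|\Delta|\ge d^{2/3}/c$. By (5) and (6), its coarse net has at most $ne^{-d}$ elements. Add their high parts to $V_0$, and call the result $V$.

Let $\mathcal A_1$ consist of the high parts of the other coarse nets. Let $\mathcal A_2$ consist of the differences between the high part of a fine-net element and that of its nearest coarse-net element.

Finally, each class has a subset of log-size $O(\log^2n)=O(d^4)$ that approximates its neurons uniformly on $\mathcal T$ to within $n^{-2}$. Indeed, only $O(\log n)$ coordinates matter at this accuracy. From each neuron in this subset, subtract the $V_0$-approximation of its low part and the high part of its nearest fine-net element. These remainders form $\mathcal A_3$.

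Add negatives and zero to each set. The size bounds follow from (5) and (6), and the norm bounds follow from A.3 and A.4. ∎

## Appendix B. Proofs of Lemma 5 and Theorem 3

By Hoeffding's inequality and a union bound, on any fixed positive fraction of the sample, all elements of the sets $\mathcal A_l$ have empirical second moments within $n^{-1/3}$ of their means, with high probability. Since $r_l=n^{-o(1)}$, their empirical $L^2$ norms are then at most $r_l$.

### B.1 Proof of Lemma 5

Condition on inputs for which these empirical bounds hold on $J$. Put $t_l^2=2H_l+2\varepsilon\beta^2$ and
$$K=\{y\in\mathbb R^J:\ y\perp V,\ \ |\langle y,u\rangle|\le t_lr_l\sqrt{|J|}\ \text{ for all }l\text{ and }u\in\mathcal A_l\}.$$
Let $\tilde g$ be the Euclidean projection of $g$ onto $K$. Part (b) follows from the table in Lemma 4.

Within $V^\perp$, the probabilities of violating the slabs sum to at most $3ne^{-\varepsilon\beta^2}$. By Šidák's inequality, $K$ has Gaussian measure at least $\exp(-6ne^{-\varepsilon\beta^2})$ there. Talagrand's inequality gives
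$$\mathbb E|g-\tilde g|^2\le\dim V+12ne^{-\varepsilon\beta^2}=o(n),$$
which proves (a).

The map $g\mapsto\tilde g$ is odd and 1-Lipschitz. By Gaussian concentration, each $u\in\mathcal A_1$ belongs to $\mathcal P$ with probability at most $e^{-(1-\kappa)^2\beta^2/2}$. Thus $\mathbb E|\mathcal P|\le ne^{(\kappa+3\varepsilon)\beta^2}$, and Markov's inequality proves (c). ∎

**A consequence.** Take $J$ to be the whole sample and $g=\xi$. Suppose that $f$ has a representation of mass $B$, of which $B_{\rm cr}$ is on critical neurons. Apply Lemma 4(b) to each neuron, and use $\|\xi1_{\mathcal T^c}\|_n=o(1)$. Letting $\varepsilon\to0$ slowly, we find that with high probability, uniformly over all representations,
$$\langle\xi,f\rangle_n\le\frac\Gamma{\sqrt n}\big(B_{\rm cr}+o(1)B\big)+o(1)\|f\|_n.\tag{7}$$

### B.2 Proof of Theorem 3

Fix a small $\gamma>0$, and set $\varepsilon=\gamma^2$, $\kappa=\gamma^{4/3}$ and $\eta=\gamma^{1/12}$. Constants $C_\sigma$ depend only on $\sigma$. All statements below hold with high probability, uniformly over $f\in\mathcal G_n$.

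Let $I=\{i:|\xi_i|\le\gamma\}$ and let $J$ be its complement. Then $|I|/n\to\tau:=\mathbb P(|G|\le\gamma)\in[\gamma/2,\gamma]$.

**Step 1: A Gaussian vector on $J$.** Let $\bar F(t)=\mathbb P(|G|>t)$. For $i\in J$, define $g_i$ to have the sign of $\xi_i$ and to satisfy $\bar F(|g_i|)=\bar F(|\xi_i|)/\bar F(\gamma)$. Given $J$, the vector $g$ is standard Gaussian.

Log-concavity of $\bar F$ gives $|g_i-\xi_i|\le\gamma$. Also $\mathbb E[\xi_i^2\mid i\in J]\ge(1-\gamma^2)/(1-\tau)$. Using $2\xi_ig_i=\xi_i^2+g_i^2-(\xi_i-g_i)^2$ and the arithmetic–geometric mean inequality,
$$\sqrt{1-\tau}\ \mathbb E[\xi_ig_i\mid i\in J]\ge\sqrt{1-\gamma^2}-\gamma^2/2\ge1-2\gamma^2.$$
Apply Lemma 5 to $g$. The first condition defining $\mathcal G_n$ and the law of large numbers give
$$\langle\tilde g,1_{\mathcal T}f\rangle\ge n\sqrt{1-\tau}\,\big(t(1-2\gamma^2)-o(1)\big).\tag{8}$$

**Step 2: Almost all mass is in the pool.** Choose a representation of $f$ of mass $B\le(t+2\varepsilon_n)\sqrt n/\Gamma$. By Lemma 4,
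$$1_{\mathcal T}f=v+h_1+h_2+h_3+o(1)$$
uniformly. Here $v\in V$, and $h_l$ is a nonnegative combination of elements of $\mathcal A_l$ with total weight $B$. Let $B'$ be the weight that $h_1$ puts outside $\mathcal P$. Lemma 5(b) gives
$$\langle\tilde g,1_{\mathcal T}f\rangle\le(1+4\varepsilon)UB-\kappa UB'+o(n).$$
Since $U=(1+O(\varepsilon))\Gamma\sqrt{n(1-\tau)}$, comparison with (8) gives $\kappa UB'\le C_\sigma\gamma^2n$. Hence
$$B'\le C_\sigma\gamma^{2/3}\sqrt n/\Gamma.$$

**Step 3: A small cover.** Let $P_I$ be the empirical measure of the inputs in $I$. Consider four pieces: the pool part of $h_1$, the rest of $h_1$, $h_2$, and $h_3$. For each piece, use the deterministic upper bound on its weight and fill any slack with the zero function. Apply Maurey's lemma in $L^2(P+P_I)$ at accuracy $\eta$:

| Piece | Number of terms | Log-count per term |
|---|---|---|
| Pool part of $h_1$ | $C_\sigma n/(\beta\eta)^2$ | $(\kappa+4\varepsilon)\beta^2+O(\log d)$ |
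| Rest of $h_1$ | $C_\sigma\gamma^{4/3}n/(\beta\eta)^2$ | $\beta^2$ |
| $h_2$ | $Cnd^{-\varepsilon}/\beta^2$ | $C\beta^2$ |
| $h_3$ | $Cnd^{-10}/\beta^2$ | $Cd^4$ |

Thus $h_1+h_2+h_3$ is within $4\eta$ of a member of a finite set $\mathcal H$ with
$$\log|\mathcal H|\le C_\sigma\gamma^{4/3}n/\eta^2.$$
The set $\mathcal H$ is determined by $\mathcal P$. In particular, it does not depend on the inputs in $I$.

**Step 4: Validation on $I$.** Given $\xi$ and $(x_i)_{i\in J}$, the inputs in $I$ are independent with law $P$. For each $h\in\mathcal H$, the sets $\{|v+h-f^*|>u\}$, with $v\in V$ and $u\ge0$, have VC dimension $O(\dim V+1)$.

Apply the VC inequality, take a union bound over $\mathcal H$, and integrate over $u\in[0,1]$. Since $\dim V\cdot\log n=o(n)$, the $P$-mean and the $P_I$-mean of $\min(|v+h-f^*|,1)$ differ by at most
$$C_\sigma\gamma^{1/6}/\eta+o(1).$$
On $I$, the mean of $|f-f^*|$ is at most $\sigma\gamma+o(1)$. The set $\mathcal T^c$ has measure $o(1)$ under both $P$ and $P_I$. Therefore
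$$\operatorname{err}(f)\le\sigma\gamma+8\eta+C_\sigma\gamma^{1/6}/\eta+o(1)\le C_\sigma\gamma^{1/12}+o(1).$$
Since $\gamma$ was arbitrary, the theorem follows. ∎

## Appendix C. Proof of Lemma 6

We build an approximate interpolant from narrow spikes. We then reduce its mass by a factor of nearly $\beta$ without changing its sample values. Finally, we correct the residual. A cost is *negligible* if its expectation is $o(\sqrt n/\Gamma)$.

### C.1 A Sum of Spikes

Set
$$s=a_m,\qquad\delta=(1-\varepsilon)(\rho^2s)^{1/3},\qquad\ell=\varepsilon s.$$
Then $\delta/s=e^{-cm+O(\log m)}$. Define $\tau_i$ as in A.3 with $(j,k)=(m,d)$. The computation behind (3) gives
$$W:=\prod_{i\le d}e\tau_i=n(1-\varepsilon)^{-d}\ge ne^{\varepsilon d}.\tag{9}$$

Let $\bar z\in\mathbb R^d$ be standard Gaussian. Put $\zeta_i=\tau_i\bar z_i$ and $w_i=\delta\zeta_i/a_i$ for $i\le d$, and $w_i=0$ for $i>d$. Thus $w\cdot x=\delta\,\zeta\cdot z$. Let $\nu_0$ be the law of $w$. Let $\nu$ be its law given that $\bar z$ satisfies the inequalities defining $\mathcal T$ for indices up to $d$.

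The geometric decay of the $a_i$ gives three facts:

- Under $\nu$, $|w|=1+o(1)$ and $s(w)=(1+o(1))s$, uniformly.
- For $x\in\mathcal T$, the law of $w\cdot x$ under $\nu_0$ is centered Gaussian with variance $(1+o(1))s^2$.
- Under $\nu$, the density of $\zeta$ is at most $\nu_{\max}=(e/2\pi)^{d/2}e^{o(d)}/W$.

Choose a smooth probability density $D$, compactly supported in $(1,\infty)$, that approximates $3\omega^{-4}$. Put $q(t)=\int\cos(\omega t)D(\omega)\,d\omega$. Then $q$ is a Schwartz function with $q(0)=1$, and we can arrange that
$$\|q''\|_2^2=\pi\int\omega^4D(\omega)^2\,d\omega\le3\pi(1+\varepsilon).$$

Let $\chi$ be a smooth cutoff with values in $[0,1]$, supported in $[-1,1]$ and equal to one on $[-1+\varepsilon,1-\varepsilon]$. Write $\chi_\ell(t)=\chi(t/\ell)$. For $x\in\mathcal T$,
$$p(x):=\mathbb E_\nu\chi_\ell(w\cdot x)=(1+O(\varepsilon))\,2\varepsilon/\sqrt{2\pi}.$$
Set $c_i=\varphi(x_i)/p(x_i)$ if $x_i\in\mathcal T$, and $c_i=0$ otherwise. Define
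$$F_w(t)=\sum_ic_ig_i\,q\Big(\frac{t-w\cdot x_i}\delta\Big),$$
$$f_1(x)=\mathbb E_\nu[(\chi_\ell F_w)(w\cdot x)]=\iint(\chi_\ell F_w)''(b)\,(w\cdot x-b)_+\,db\,d\nu(w).\tag{10}$$
The residual at $x_j$ is
$$e_j:=\varphi(x_j)g_j-f_1(x_j)=\varphi(x_j)g_j1_{\mathcal T^c}(x_j)-\sum_{i\ne j}c_ig_i\,K(x_j,x_i),\tag{11}$$
where $K(x,x')=\mathbb E_\nu[\chi_\ell(w\cdot x)\,q(\zeta\cdot(z-z'))]$ and $|K|\le1$.

For each fixed frequency $\omega\ge1$ of $q$, apply Plancherel's identity in $z'\in\mathbb R^d$. On the projection of $\mathcal T$, the Gaussian density is at most $(2\pi e)^{-d/2}e^{o(d)}$. Averaging over $\omega$ gives
$$\sup_x\mathbb E_{x'}[1_{\mathcal T}(x')K(x,x')^2]\le(2\pi e)^{-d/2}(2\pi)^d\nu_{\max}e^{o(d)}=e^{o(d)}/W.\tag{12}$$

If a function $F$ has spectrum in $\{|\omega|\ge1/\delta\}$ and $\ell\ge\delta$, the product rule and Plancherel's identity give
$$\|(\chi_\ell F)''-\chi_\ell F''\|_2\le C(\delta/\ell)\|F''\|_2.\tag{13}$$
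Here $\mathbb E_g\|F_w''\|_2^2\le Cn\delta^{-3}$. So the coefficient density in (10) equals $\chi_\ell(b)Y(\theta)$, with $Y(\theta)=F_w''(b)$, plus a term of negligible mass. We keep that term unchanged.

Work on $\Theta=\operatorname{supp}\nu\times[-\ell,\ell]$ with the measure $d\nu\,db$, whose total is $2\ell$. On $\Theta$ we have $|\theta|\le1+o(1)$, so a density has mass at most $1+o(1)$ times its $L^1$ norm.

Given the inputs, $Y$ is a centered Gaussian process. Let $v(\theta)$ be its variance. Since $\chi^2\le\chi$ and $\delta/\ell\to0$,
$$\int_\Theta\chi_\ell^2v\le\delta^{-3}\|q''\|_2^2\sum_ic_i^2\,(p(x_i)+o(1)).$$
The Cauchy–Schwarz inequality now gives
$$\mathbb E\int_\Theta\chi_\ell\sqrt v\le(1+O(\varepsilon))\|\varphi\|_{L^2(P)}\sqrt{3\pi\sqrt{2\pi}\,Ns/\delta^3}=(1+O(\varepsilon))\|\varphi\|_{L^2(P)}\frac{\beta\sqrt N}\Gamma.\tag{14}$$

### C.2 Keeping the Best-Aligned Neurons

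Let $\beta_0^2=(1-2\varepsilon)\beta^2$ and
$$h(t)=\frac{\operatorname{sign}(t)\,1\{|t|\ge\beta_0\}}{\mathbb P(|G|\ge\beta_0)}.$$
Let $\hat h_k$ be its orthonormal Hermite coefficients. The even ones vanish, and
$$\mathbb E|h(G)|=1,\qquad\hat h_1\ge\beta_0,\qquad\sum_k\hat h_k^2\le d^{(1-2\varepsilon)d/2}e^{o(d)},\qquad\hat h_k^2\le e^2\beta^{2k}.\tag{15}$$
The last bound follows from Hölder's inequality and hypercontractivity with $p=\beta^2$.

Put $\bar v=n/(s\delta^3)$ and
$$Q=1\{v\ge\bar v/d^2\}\ \chi_\ell\Big(\frac{\sqrt v}{\hat h_1}\,h(Y/\sqrt v)-Y\Big).$$
Let $\Pi$ be the orthogonal projection in $L^2(\Theta)$ onto the span of the $N$ functions $\theta\mapsto(w\cdot x_i-b)_+$. Replacing $\chi_\ell Y$ by $\chi_\ell Y+Q-\Pi Q$ changes no sample value. Moreover,
$$\mathbb E\|\chi_\ell Y+Q\|_1\le\beta_0^{-1}\,\mathbb E\int_\Theta\chi_\ell\sqrt v+2\ell\sqrt{\bar v}/d.$$
By (14), the first term is the bound claimed in the lemma. The second is $O(\sqrt n/(\rho d))$, which is negligible. It remains to show that $\Pi Q$ is negligible.

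**The covariance of $Q$.** Given the inputs, let $\Sigma_Y(\theta,\theta')$ be the covariance of $Y$. The covariance operator of $Q$ is $\sum_{k\ge3}(\hat h_k/\hat h_1)^2\,\mathcal C_k$. On $\{v\ge\bar v/d^2\}$, the operator $\mathcal C_k$ has kernel
$$\chi_\ell(b)\chi_\ell(b')\,\Sigma_Y(\theta,\theta')^k\,(v(\theta)v(\theta'))^{-(k-1)/2}.$$
Multiplying a positive semidefinite kernel pointwise by a correlation kernel does not increase its operator norm. Hence $\|\mathcal C_k\|\le\|\mathcal C_{k_0}\|$ for $k\ge k_0:=\lceil d^{1-\varepsilon}\rceil$.

Define
$$R(\theta,\theta')=\frac s\delta\,\mathbb E_x\Big[q''\Big(\frac{b-w\cdot x}\delta\Big)\,q''\Big(\frac{b'-w'\cdot x}\delta\Big)\Big],$$
and let $\hat R$ be its empirical version. The $c_i$ are bounded, so $\Sigma_Y\preceq C\bar v\hat R$. Pointwise powers preserve this order. Thus, for $3\le k\le k_0$,
$$\|\mathcal C_k\|\le(Cd^2)^k\,\bar v\,\Big(\big\||R|^k\big\|_{\rm op}+\big\||\hat R-R|^k\big\|_{\rm HS}\Big),\tag{16}$$
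and $(Cd^2)^k=e^{o(d)}$. The summands defining $\hat R$ are bounded by $Cs/\delta=n^{o(1)}$. By Hoeffding's moment bound, the Hilbert–Schmidt term has expectation at most $s\,n^{-3/2+o(1)}$, uniformly over these $k$.

For the other term, let $r$ be the distance from $\zeta'$ to the line $\mathbb R\zeta$. Given $w\cdot x$, the variable $w'\cdot x/\delta$ is Gaussian with variance $r^2$. Since $D$ is smooth and compactly supported in $(1,\infty)$, two integrations by parts give
$$|\mathbb Eq''(T-rG)|=\Big|\int\omega^2D(\omega)e^{-\omega^2r^2/2}\cos(\omega T)\,d\omega\Big|\le\frac{Ce^{-r^2/2}}{1+T^2}.$$
Also $\mathbb E|q''((b-w\cdot x)/\delta)|\le C\delta/s$. It follows that
$$|R|\le Ce^{-r^2/2},\qquad\int|R|\,db'\le C\delta e^{-r^2/2}.$$
Integrate over $\zeta'$, first along $\mathbb R\zeta$ using $|\zeta'|\le2s/\delta$, and then in the orthogonal directions. Schur's test gives
$$\big\||R|^k\big\|_{\rm op}\le\sup_\theta\int_\Theta|R|^k\,d\theta'\le C^k\delta\,\nu_{\max}\frac{4s}\delta\Big(\frac{2\pi}k\Big)^{(d-1)/2}\le\frac sW\Big(\frac ek\Big)^{d/2}e^{o(d)}.$$

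Combining this with (9), (15) and (16),
$$\mathbb E\|\operatorname{Cov}_gQ\|_{\rm op}\le\frac{\bar vs}n\,e^{o(d)}\Big[\Big(\frac e3\Big)^{d/2}+d^{(1-2\varepsilon)d/2}\Big(\frac e{k_0}\Big)^{d/2}+n^{-1/2+o(1)}\Big]\le\frac{\bar vs}n\,e^{-d/30}.$$
The last step uses $e<3$. Since $\Pi$ has rank at most $N$,
$$\mathbb E\|\Pi Q\|_1\le\big(2\ell N\,\mathbb E\|\operatorname{Cov}_gQ\|_{\rm op}\big)^{1/2}\le Ce^{-d/60}\sqrt n/\rho.$$
This is negligible.

### C.3 Correcting the Residual

Let $|x|_*^2=\mathbb E_{\nu_0}(w\cdot x)^2=\delta^2\sum_{i\le d}\tau_i^2z_i^2$. Bounding the Gaussian density by its maximum, for every $u>0$ we get
$$\sup_x\mathbb P_{x'}(|x-x'|_*\le u\delta)\le(e^3/d)^{d/2}u^d/W\le u^d/n.\tag{17}$$
Let $E$ be the event that $|x_i|_*\le s\log n$ for all $i$, and that $|x_i-x_j|_*\ge\delta n^{-2/d}$ for all $i\ne j$. By (17) and Gaussian tails, $\mathbb P(E)\to1$.

Call $j$ *crowded* if another input is within $|\cdot|_*$-distance $\delta/d$ of $x_j$. Put
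$$\delta_j=\frac{\delta\,n^{-2/d}}{\log n}\ \text{ if $j$ is crowded},\qquad\delta_j=\frac\delta{d\log n}\ \text{ otherwise}.$$
On $E$, we have $|x_i-x_j|_*\ge\delta_j\log n$ whenever $i\ne j$. We claim that on $E$, every $e\in\mathbb R^N$ satisfies
$$M(e)^2\le Cs\log^2n\,\sum_je_j^2\,\delta_j^{-3}.\tag{18}$$

To prove this, let $\ell'=s\log^2n$. For $y\in\mathbb R^N$, put
$$\tilde F_w(t)=\sum_jy_j\,q\Big(\frac{t-w\cdot x_j}{\delta_j}\Big),\qquad f_y(x)=\mathbb E_{\nu_0}[(\chi_{\ell'}\tilde F_w)(w\cdot x)].$$
At each input, the cutoff equals one except with $\nu_0$-probability $e^{-\Omega(\log^2n)}$. For $i\ne j$, the Gaussian characteristic function gives $|\mathbb E_{\nu_0}q(w\cdot(x_i-x_j)/\delta_j)|\le e^{-(\log n)^2/2}$. So the map from $y$ to the sample values of $f_y$ is within $n^{-5}$ of the identity. We can therefore choose $y$ so that these values equal $e$, with $|y-e|\le2n^{-5}|e|$.

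By Plancherel's identity, the off-diagonal terms of $\mathbb E_{\nu_0}\|\tilde F_w''\|_2^2$ contain the same Gaussian factor. All $\delta_j$ are $n^{-o(1)}$, so this expectation is at most $C\sum_je_j^2\delta_j^{-3}$. Now represent $f_y$ as in (10). Inequality (13), the Cauchy–Schwarz inequality and $\mathbb E_{\nu_0}|w|^2\le C$ prove (18).

Apply (18) to the residual (11). By (9) and (12), $\mathbb Ee_j^2\le Ce^{-d^{1/4}}$. For crowded $j$, take a union bound over the index $l$ of a close neighbor and condition on $x_j,x_l$. The term $i=l$ in (11) has bounded variance, and (12) controls the other terms. Then (17) gives
$$\mathbb E[e_j^2\,1\{j\text{ is crowded}\}]\le Cd^{-d}.$$
Since $n^{2/d}=e^{O(d)}$,
$$\mathbb E[1_EM(e)^2]\le\frac n{\rho^2}\Big(d^Ce^{-d^{1/4}}+e^{O(d)}d^{-d}\Big)=o(n/\Gamma^2).$$
The correction is negligible, which completes the proof. ∎

## Appendix D. Proofs of Theorems 2 and 1

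Write $\mathcal N(f)=\Gamma\|f\|/\sqrt n$. Here $o(1)$ denotes convergence to zero in probability.

### D.1 Proof of Theorem 2

Inequality (7) gives $\Gamma M(\xi)/\sqrt n\ge1-o(1)$. Lemma 6 with $\varphi=1$ bounds the expectation of this quantity on $E$ by $1+O(\varepsilon)+o(1)$, for every small $\varepsilon$. Hence
$$\Gamma M(\xi)/\sqrt n\to1\quad\text{in probability}.\tag{19}$$

Next we show that the signal costs $o(\sqrt n/\Gamma)$. Bounded networks depending on finitely many coordinates are dense in $L^2(P)$, since they approximate all sines and cosines of $w\cdot x$ with finitely supported $w$. Fix such a network $f_0$, and put $\varphi=f^*-f_0$.

Generate the sample by drawing $n$ pairs of inputs and choosing one member of each pair with an independent sign $\epsilon_i$. Assign the value $\epsilon_i\varphi$ to the first member and $-\epsilon_i\varphi$ to the second, so that the chosen member receives $\varphi$. Any interpolant of these $2n$ values interpolates $\varphi$ on the sample.

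Split this vector into the part on first members and the part on second members. Condition on the $2n$ inputs. By Jensen's inequality, the expected $M$-norm of each part is at most $\sqrt{\pi/2}\,\mathbb E_gM((\varphi(x_i)g_i)_{i\le2n})$. By Lemma 6, the cost of interpolating $\varphi$ has expectation on $E$ at most
$$(5\|\varphi\|_{L^2(P)}+o(1))\sqrt n/\Gamma.$$
The norm $\|f_0\|$ is fixed, and $\|\varphi\|_{L^2(P)}$ can be made arbitrarily small. Markov's inequality therefore gives $M((f^*(x_i))_i)=o(\sqrt n/\Gamma)$.

Together with (19) and the triangle inequality, this proves $\Gamma M(y)/\sqrt n\to\sigma$.

For the second statement, every interpolant satisfies $\langle\xi,f\rangle_n=\sigma+o(1)$. So (7) forces $B_{\rm cr}\ge(\sigma-o(1))\sqrt n/\Gamma$ in every representation of minimal mass. ∎

### D.2 Proof of Theorem 1

For $\alpha=0$, apply Theorem 2 and then Theorem 3 with $t=\sigma$.

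Now let $0<\alpha\le\alpha_n$ and $f\in\mathcal F_\alpha$. Put
$$\kappa=\alpha\sqrt n/\Gamma,\qquad t=(\sigma-\kappa)_+,\qquad e=f-f^*-t\xi\ \text{ on the sample}.$$
All estimates below are uniform in $\alpha$ and $f$.

Comparison with the zero network gives $\|f\|_n=O(1)$ and $\kappa\mathcal N(f)=O(1)$. Comparison with a minimum-norm interpolant gives $\mathcal N(f)\le\sigma+o(1)$.

Next compare with $f_0+tf_\xi$, where $f_\xi$ is a minimum-norm interpolant of $\xi$. Use (19), $\kappa t\le\sigma^2$ and $\alpha_n\|f_0\|\to0$, and then let $f_0$ approach $f^*$ in $L^2(P)$. This yields
$$\tfrac12\|(\sigma-t)\xi-e\|_n^2+\kappa\mathcal N(f)\le\tfrac12(\sigma-t)^2+\kappa t+o(1).$$
Expanding the square,
$$\tfrac12\|e\|_n^2+\kappa(\mathcal N(f)-t)\le(\sigma-t)\langle\xi,e\rangle_n+o(1).\tag{20}$$

By (7), $\langle\xi,e\rangle_n\le\mathcal N(f)-t+o(1)(1+\mathcal N(f))$. Either $\sigma-t=\kappa$, or else $t=0$ and $\sigma\le\kappa$. In both cases the right side of (20) is at most $\kappa(\mathcal N(f)-t)+o(1)$. Hence $\|e\|_n=o(1)$.

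Substituting this back into (20) gives $\kappa(\mathcal N(f)-t)\le o(1)$. We also have $\mathcal N(f)-t\le\sigma-t+o(1)\le\kappa+o(1)$. Taking the smaller of these two bounds gives $\mathcal N(f)\le t+o(1)$, uniformly in $\kappa$.

Thus there is a deterministic sequence $\varepsilon_n\to0$ such that, with high probability, all these minimizers belong to $\mathcal G_n$. Theorem 3 completes the proof. ∎
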